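\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Sharp efficiency bounds for generalized-residual tests of the Tobit model against non-normal errors}
\author{Claude}
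\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Li2026} check the Tobit model through the restriction that its generalized residual has zero conditional mean. In this paper, we determine how much power any test of this restriction, with locally uniform level, can have against root-$n$ departures from normality of the errors. The model has an intercept, and the errors are independent of the covariates. Let $\eps_1\ge\eps_2\ge\cdots$ be the principal Pitman efficiencies of the best such tests relative to the best tests of the Tobit model itself. We evaluate $\prod_j(1-\eps_j)$ exactly for every covariate distribution with a finite, nonsingular second-moment matrix. Whether the scale is known or estimated, the product exceeds $1-\kappa$, where $\kappa$ is the censoring probability. Hence no direction has efficiency as large as $\kappa$, and the infinitely many principal efficiencies sum to less than $-\log(1-\kappa)$. Up to closure there is no other constraint: every nonincreasing sequence in $[0,1)$ obeying the product bound is a uniform limit of efficiency sequences of one-covariate designs. If the conditional mean of the scale score is also tested, the sharp constant becomes $(1-\kappa)^2$. The same identity shows that leaving the error law unspecified multiplies the generalized variance bound for the slopes by less than $1/(1-\kappa)$ at the normal model, for any number of slopes.
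\end{abstract}

\section{Introduction}

The Tobit model is the standard description of outcomes with a point mass at zero, such as hours worked or expenditure on durable goods. Its maximum likelihood estimator depends on the error law in a way that least squares does not: under censoring, non-normal errors generally make it inconsistent. A diagnostic for the model therefore has two things to detect, a wrong regression function and a wrong error distribution.

Local methods, such as that of \citet{Koul2014}, smooth residuals over the covariates. Global methods cumulate them. Following the single-index construction of \citet{StuteZhu2002}, \citet{Li2026} cumulate the generalized residual \citep{Gourieroux1987,Chesher1987} along the fitted index and calibrate a Kolmogorov--Smirnov statistic by a multiplier bootstrap. They prove that the test has nontrivial local power whenever a certain drift is nonzero, and they note that their moment restriction is only a necessary condition for the model. One could try to improve their test by using all the covariates, by changing the weights, or by replacing the supremum with a smoothing statistic. We ask how much all such improvements can achieve against a wrong error distribution.

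Tests aimed directly at normality go back to \citet{Bera1984}, and \citet{Skeels1999} studied conditional moment tests for the Tobit model by simulation. For a given design and a given alternative, the best local power is described by a projection \citep{Newey1985,Choi1996,ChenSantos2018}. That theory does not say how large the projection can be. \citet{Janssen2000} showed that any one goodness-of-fit test has appreciable power in only finitely many directions. The limitation found here is of a different kind, since it remains when a different test is chosen for each direction. On the estimation side, \citet{Cosslett1987} derived the information bound for the slopes when the error law is unknown, and \citet{Cosslett2004} constructed an efficient estimator. We know of no earlier sharp bound, valid for all designs, on either the testing or the estimation efficiency.

We make three contributions. First, we give an exact product formula for the efficiencies in all directions of non-normality. It implies that any test of the generalized-residual restriction with locally uniform level needs, in the Pitman sense, more than $1/\kappa$ times as many observations as the best test of the Tobit model, where $\kappa$ is the censoring probability. Second, we determine the closure of the set of efficiency sequences that occur for a given $\kappa$. Third, we obtain a sharp bound on what the Tobit estimator gains by assuming normality. Apart from an intercept, only a finite, nonsingular second-moment matrix is required of the covariates. All statements about power are local, and they do not conflict with consistency against fixed alternatives.

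Several tools are borrowed. We use the hazard isometry of \citet{RitovWellner1988} and \citet{EfronJohnstone1990}, and the examples rest on Stieltjes' inverse problem for a loaded string \citep{GantmacherKrein2002}. For one mark and a finitely supported index, the determinant in Theorem~\ref{thm:core} can also be obtained from the matrix-tree theorem and the weighted spanning-tree formula for Ferrers graphs of \citet{Ehrenborg2004}; see \citet{Ho2026} for the extremality of these graphs. Our proof is direct and covers vector marks and arbitrary index distributions.

Section 2 sets up the testing problems and Section 3 states the results. Sections 4 and 5 evaluate the bounds for designs and censoring rates from \citet{Li2026}. Section 6 concludes, and Appendix A contains the assumptions and proofs.

\section{Tests Based on the Generalized Residual}

\subsection{Testing Framework}

We observe independent copies of $\bm W=(Y,\bm X)$, where
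\[
Y=\max(0,\bm X^\top\bm\beta+\sigma e),\qquad \bm X=(1,\bm Z^\top)^\top,
\]
and $e$ is independent of $\bm X$. Let $P_{\bm\theta}$, with $\bm\theta=(\bm\beta^\top,\sigma)^\top$, be the law of $\bm W$ when $e\sim N(0,1)$. Put $d=I(Y>0)$, $\eta=\bm X^\top\bm\beta/\sigma$, $z=(Y-\bm X^\top\bm\beta)/\sigma$ and $\lambda=\phi/\Phi$. The generalized residual and the standardized scale score are
\[
m_{\bm\theta}=dz-(1-d)\lambda(-\eta),\qquad v_{\bm\theta}=d(z^2-1)+(1-d)\eta\lambda(-\eta),
\]
and the score for $\bm\theta$ is $\sigma^{-1}(m_{\bm\theta}\bm X^\top,v_{\bm\theta})^\top$. We consider three null hypotheses, each asserting that its restriction holds for some $\bm\theta$:
\begin{align*}
H_0^K&:\ \E[m_{\bm\theta}\mid\bm X]=0,\quad\text{with $\sigma=\sigma_0$ known};\\
H_0^U&:\ \E[m_{\bm\theta}\mid\bm X]=0\ \text{ and }\ \E[v_{\bm\theta}]=0;\\
H_0^J&:\ \E[m_{\bm\theta}\mid\bm X]=0\ \text{ and }\ \E[v_{\bm\theta}\mid\bm X]=0 .
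\end{align*}
The first and third are the hypotheses $H_0$ and $H_0^{2p}$ of \citet{Li2026}. The second corresponds to their unknown-scale statistic, which uses $v_{\bm\theta}$ only to estimate $\sigma$.

Fix $\bm\theta_0$. From now on $\eta$, $m$, $v$, expectations and norms refer to $P_{\bm\theta_0}$ unless indicated otherwise. Let
\[
\kappa=\mathbb P(Y=0)=\E\Phi(-\eta),\qquad \pi(t)=\mathbb P(\eta>t),\qquad \eta^*=\operatorname{ess\,sup}\eta\le\infty .
\]
Write $r(t)=\lambda(-t)-t>0$. By Lemma~\ref{lem:S}, the conditional covariance matrix of $(m,v)$ given $\bm X$ is $S(\eta)$, where
\begin{equation}\label{eq:S}
S(t)=\begin{pmatrix}\ell(t)&\phi(t)\{1-tr(t)\}\\ \phi(t)\{1-tr(t)\}&2\Phi(t)-t\phi(t)\{1-tr(t)\}\end{pmatrix},\qquad \ell=\Phi+\phi r .
\end{equation}
Here $\ell(\eta)$ is the information weight of \citet{Li2026}, and $S(\infty)=\diag(1,2)$.

\subsection{Local Level and Efficiency}

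A \emph{local null sequence} is a sequence of laws
\[
dQ_n=(1+n^{-1/2}g_n)\,dP_{\bm\theta_n},\qquad \bm\theta_n=\bm\theta_0+n^{-1/2}\bm b,
\]
such that $\E_{\bm\theta_n}[g_n\mid\bm X]=0$, the $g_n$ converge uniformly to a bounded function, and $Q_n$ satisfies the null restriction at $\bm\theta_n$. For $H_0^K$ the last entry of $\bm b$ is zero. A sequence of possibly randomized tests has \emph{local level} $\alpha$ if its rejection probability has upper limit at most $\alpha$ along every local null sequence.

This requirement is weak. It holds if the asymptotic level is uniform over the null laws whose density with respect to some nearby $P_{\bm\theta}$ lies between $1/2$ and $2$. It therefore covers uniformly valid tests of larger hypotheses, such as $\E[m_{\bm\theta}\mid\bm X^\top\bm\beta]=0$.

Let $\cH=\{h:\E h(e)=0,\ \E h^2(e)<\infty\}$. The local alternative $P_{n,h}$ in direction $h\in\cH$ keeps $\bm\theta_0$ and the law of $\bm X$, and gives $e$ a density $f_n$ with
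\[
\sqrt n\,(\sqrt{f_n}-\sqrt\phi)\to \tfrac12h\sqrt\phi\quad\text{in }L^2(\R).
\]
Its observed score is $\tilde h=\E[h(e)\mid\bm W]$. Let $\cT$ be the closure of $\{\tilde h:h\in\cH\}$. It contains $m$ and $v$, which come from $h(e)=e$ and $h(e)=e^2-1$.

Let $\cA_1$ and $\cA_2$ be the spaces of square-integrable variables of the forms $a_1(\bm X)m$ and $a_1(\bm X)m+a_2(\bm X)v$, respectively. The space $\cM$ of tested moments and the space $\cN\subset\cM$ of parameter scores are as follows.
\begin{center}
\begin{tabular}{c|ccc}
 &$H_0^K$&$H_0^U$&$H_0^J$\\\hline
$\cM$&$\cA_1$&$\cA_1+\spn(v)$&$\cA_2$\\
$\cN$&$\spn(\bm Xm)$&$\spn(\bm Xm,v)$&$\spn(\bm Xm,v)$
\end{tabular}
\end{center}
With $\Pi$ denoting orthogonal projection, define
\begin{equation}\label{eq:eff}
\Eff(h)=\frac{\|\Pi_\cM\tilde h-\Pi_\cN\tilde h\|^2}{\|\tilde h-\Pi_\cN\tilde h\|^2},\qquad
\eps_j=\sup_{V}\ \inf_{0\ne h\in V}\Eff(h).
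\end{equation}
The ratio is defined when $\tilde h\notin\cN$. The supremum is over the $j$-dimensional subspaces $V\subset\cH$ whose nonzero elements all have this property. Thus $\eps_1$ is the efficiency in the most favorable direction, and $\eps_j$ is the best efficiency that can be guaranteed throughout a $j$-parameter family. We call the $\eps_j$ the \emph{principal efficiencies}.

\section{Asymptotic Properties}

\subsection{The Local Power Envelope}

The first result applies the standard projection argument to show that $\Eff(h)$ is a Pitman efficiency. Let $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{Theorem}\label{thm:env}
Suppose that Assumptions (A1)--(A2) in Appendix A hold, and let $h\in\cH$ and $\alpha\in(0,1)$. For each of the three hypotheses, the largest upper limit of the power against $P_{n,h}$, among tests of local level $\alpha$, is
\[
\Phi\bigl(\|\Pi_\cM\tilde h-\Pi_\cN\tilde h\|-z_\alpha\bigr).
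\]
If the level is required only along the Tobit laws $P_{\bm\theta_n}$, it is $\Phi(\|\tilde h-\Pi_\cN\tilde h\|-z_\alpha)$.
\end{Theorem}

Squared noncentralities are proportional to the sample size. Hence $1/\Eff(h)$ is the ratio of the sample sizes at which the two envelopes agree.

\medskip\noindent{\bf Remark 1:} Under their assumptions, the known-scale and unknown-scale tests of \citet{Li2026} have local level $\alpha$ for $H_0^K$ and $H_0^U$, respectively. Their first-order representations have summands $(\mathrm{Id}-\Pi_\cN)\{mI(\bm X^\top\bm\beta_0\le t)\}$; see their Theorems 3.1 and 3.7 and Lemmas A.5 and A.8. By Lemma~\ref{lem:null} below, these summands are orthogonal to the score of every local null sequence. Le Cam's third lemma leaves the limit law of the statistic unchanged, and contiguity does the same for the bootstrap.

\subsection{The Product Formula}

We begin with a result for any finite set of generalized residuals, before the slopes are estimated. For $\bm\psi\in\cH^k$, let $\bm s=\E[\bm\psi(e)\mid\bm W]$, and let $\cA$ be the space of square-integrable variables $\bm a(\bm X)^\top\bm s$. Put
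\[
S_\psi(t)=\Var\{\E[\bm\psi(e)\mid\max(e,-t)]\},\qquad -\infty<t\le\infty .
\]

\begin{Theorem}\label{thm:core}
Suppose that (A1) holds and that $S_\psi(t)$ is positive definite for every $t$. Then $\Pi_\cA\Pi_\cT$ is a Hilbert--Schmidt operator. Its singular values $c_1\ge c_2\ge\cdots$ satisfy $c_1=\dots=c_k=1$ and
\[
\prod_{j>k}(1-c_j^2)=\frac{\det\E S_\psi(\eta)}{\det S_\psi(\eta^*)} .
\]
\end{Theorem}

Estimation of the slopes enters through two information matrices, both expressed in units of $\sigma_0^{-2}$. The parametric information $I_{ML}$ is the covariance matrix of the residual of $\bm Zm$ after projection on $\spn(m)$ if the scale is known, and on $\spn(m,v)$ otherwise. The semiparametric information $I_{SP}$ is the covariance matrix of its residual after projection on $\cT$. It gives the bound for an unknown error law \citep{Cosslett1987,RitovWellner1988}, and by \eqref{eq:proj} below,
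\[
I_{SP}=\int_{-\infty}^{\eta^*}\pi(t)\Var(\bm Z\mid\eta>t)\,d\ell(t).
\]
Set $\Lambda=\det I_{SP}/\det I_{ML}$. Since $m,v\in\cT$, we have $I_{SP}\le I_{ML}$ and $\Lambda\le1$.

\begin{Theorem}\label{thm:main}
Under (A1)--(A2), the principal efficiencies are summable and
\begin{equation}\label{eq:main}
\Lambda\prod_{j\ge1}(1-\eps_j)=\Gamma ,
\end{equation}
where, for $H_0^K$, $H_0^U$ and $H_0^J$ respectively, $\Gamma$ equals
\[
\Gamma_K=\frac{\E\ell(\eta)}{\ell(\eta^*)},\qquad
\Gamma_U=\frac{\det\E S(\eta)}{\ell(\eta^*)\,\E[\det S(\eta)/\ell(\eta)]},\qquad
\Gamma_J=\frac{\det\E S(\eta)}{\det S(\eta^*)} .
\]
Moreover, $\Gamma_U\ge\Gamma_K>1-\kappa$ and $\Gamma_J>(1-\kappa)^2$.
\end{Theorem}

The constant $\Gamma$ depends only on the distribution of the index. For a given index distribution, \eqref{eq:main} is an exact trade-off. The more the Tobit estimator gains from assuming normality, the smaller $\Lambda$ is, and the less efficiency remains for checking that assumption with these residuals.

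\begin{Corollary}\label{cor:bounds}
Assume (A1)--(A2). Let $q=1$ for $H_0^K$ and $H_0^U$, and $q=2$ for $H_0^J$. Then
\[
\prod_{j\ge1}(1-\eps_j)>(1-\kappa)^q,\qquad \eps_j<1-(1-\kappa)^{q/j},\qquad \sum_{j\ge1}\eps_j<q\log\frac1{1-\kappa}.
\]
In particular, for $H_0^K$ and $H_0^U$, every $h\in\cH$ with $\tilde h\notin\cN$ satisfies
\[
\Eff(h)\le 1-\Gamma/\Lambda\le1-\E\ell(\eta)<\kappa .
\]
\end{Corollary}

The loss is specific to distributional departures. A local change in the latent regression function has a score of the form $a(\bm X)m\in\cM$, for which the ratio in \eqref{eq:eff} equals one.

\subsection{Sharpness}

Call a design \emph{simple} if $\bm X=(1,Z)^\top$ and $\eta=Z$, where the scalar $Z$ has bounded support and a bounded density.

\begin{Theorem}\label{thm:sharp}
Fix $\kappa\in(0,1)$.
\begin{itemize}
\item[(i)] Let $1>x_1\ge x_2\ge\dots\ge0$ satisfy $\prod_j(1-x_j)\ge1-\kappa$. There is a sequence of simple designs, each with censoring probability $\kappa$, along which $\sup_j|\eps_j-x_j|\to0$ for both $H_0^K$ and $H_0^U$.
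\item[(ii)] There is a sequence of simple designs, each with censoring probability $\kappa$, along which $\prod_j(1-\eps_j)\to(1-\kappa)^2$ for $H_0^J$.
\end{itemize}
\end{Theorem}

The set of sequences in (i) is closed, because the condition can be checked on finite products. For $H_0^K$ and $H_0^U$ it is therefore exactly the closure of the set of attainable efficiency sequences. In particular, for every $j$, the supremum of $\eps_j$ over designs with censoring probability $\kappa$ equals $1-(1-\kappa)^{1/j}$.

\subsection{The Cost of an Unknown Error Distribution}

Read in the other direction, \eqref{eq:main} bounds the efficiency of estimation.

\begin{Corollary}\label{cor:est}
Under (A1)--(A2), with known or unknown scale and any number of slopes,
\[
\det I_{SP}>(1-\kappa)\det I_{ML},
\]
and $I_{SP}-(1-\kappa)I_{ML}$ is positive definite. For each $\kappa\in(0,1)$, neither statement holds for all designs with a larger constant.
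\end{Corollary}

\section{Numerical Studies}

We evaluate \eqref{eq:main} at the null models of three Gaussian simulation designs in \citet{Li2026}. For Gaussian $\bm Z$, the directions independent of the index contribute equally to both determinants in $\Lambda$, so one may take $Z=\eta$. If $\eta\sim N(a,b^2)$, the identity $1-\ell(x)=\Phi(-x)\Var(e\mid e>x)$ gives
\[
I_{SP}=b^2\int\bigl\{1-\ell\bigl((t-a)/b\bigr)\bigr\}\,d\ell(t).
\]
Table~\ref{tab:1} approximates the required one-dimensional integrals by the trapezoidal rule with step $1/2$. The values are illustrations and are not used in any proof.

\begin{table}[ht]
\centering
\caption{The last column bounds the efficiency in every direction of non-normality.}\label{tab:1}
\begin{tabular}{llccccc}
\hline
Design&Law of $\eta$&Null&$\kappa$&$\Gamma$&$\Lambda$&$1-\Gamma/\Lambda$\\\hline
Index study&$N(0,1)$&$H_0^K$&0.500&0.740&0.885&0.163\\
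Setting I, scenario (ii)&$N(1,2)$&$H_0^K$&0.282&0.864&0.955&0.095\\
Unknown scale&$N(1/2,1/2)$&$H_0^U$&0.342&0.914&0.979&0.067\\
Unknown scale&$N(1/2,1/2)$&$H_0^J$&0.342&0.533&0.979&0.455\\\hline
\end{tabular}
\end{table}

In the first three rows, the exact formula gives a bound well below $\kappa$. In the unknown-scale design, a third of the observations are censored, yet no test of $H_0^U$ reaches $7\%$ efficiency in any direction. The last row shows that the bound is much less restrictive when the scale score is used as a second mark.

\section{Empirical Implications}

\citet{Li2026} do not reject the Tobit model for the PSID data, with $43.2\%$ censoring, or for the Extramarital Affairs data, with $75.0\%$ censoring. Take these fractions as $\kappa$, and consider any two-parameter family of departures from normality, such as the Pearson family of \citet{Bera1984}. By Corollary~\ref{cor:bounds}, the family contains a direction in which every test of $H_0^U$ has efficiency below $0.25$ at the PSID rate, and one in which it is below $0.5$ at the Affairs rate. These limits hold whatever the covariate distribution is, and conditioning on all seven covariates would not remove them. A non-rejection should therefore be supplemented by a direct test of normality.

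\section{Conclusion}

The local efficiency of generalized-residual tests against non-normal errors obeys an exact product formula. With known or estimated scale, the resulting inequality $\prod_j(1-\eps_j)>1-\kappa$ describes, up to closure, all efficiency sequences that can occur. The bound belongs to the moment restriction, so no choice of index, weights, statistic or bootstrap can overcome it while retaining local level. It does not apply to tests of other restrictions, such as those on the censoring probability or on the conditional mean of $Y$. For $H_0^J$ we have found the sharp constant in the product bound, but not the full set of attainable sequences.

\begin{thebibliography}{99}
\bibitem[Bera et al.(1984)]{Bera1984} Bera, A. K., Jarque, C. M. and Lee, L.-F. (1984). Testing the normality assumption in limited dependent variable models. \emph{International Economic Review} 25, 563--578.
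\bibitem[Chen and Santos(2018)]{ChenSantos2018} Chen, X. and Santos, A. (2018). Overidentification in regular models. \emph{Econometrica} 86, 1771--1817.
\bibitem[Chesher and Irish(1987)]{Chesher1987} Chesher, A. and Irish, M. (1987). Residual analysis in the grouped and censored normal linear model. \emph{Journal of Econometrics} 34, 33--61.
\bibitem[Choi et al.(1996)]{Choi1996} Choi, S., Hall, W. J. and Schick, A. (1996). Asymptotically uniformly most powerful tests in parametric and semiparametric models. \emph{Annals of Statistics} 24, 841--861.
\bibitem[Cosslett(1987)]{Cosslett1987} Cosslett, S. R. (1987). Efficiency bounds for distribution-free estimators of the binary choice and the censored regression models. \emph{Econometrica} 55, 559--585.
\bibitem[Cosslett(2004)]{Cosslett2004} Cosslett, S. R. (2004). Efficient semiparametric estimation of censored and truncated regressions via a smoothed self-consistency equation. \emph{Econometrica} 72, 1277--1293.
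\bibitem[Efron and Johnstone(1990)]{EfronJohnstone1990} Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. \emph{Annals of Statistics} 18, 38--62.
\bibitem[Ehrenborg and van Willigenburg(2004)]{Ehrenborg2004} Ehrenborg, R. and van Willigenburg, S. (2004). Enumerative properties of Ferrers graphs. \emph{Discrete and Computational Geometry} 32, 481--492.
\bibitem[Gantmacher and Krein(2002)]{GantmacherKrein2002} Gantmacher, F. R. and Krein, M. G. (2002). \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. AMS Chelsea.
\bibitem[Gourieroux et al.(1987)]{Gourieroux1987} Gourieroux, C., Monfort, A., Renault, E. and Trognon, A. (1987). Generalised residuals. \emph{Journal of Econometrics} 34, 5--32.
\bibitem[Ho(2026)]{Ho2026} Ho, B. S. (2026). The Ferrers bound for spanning trees in bipartite graphs. arXiv:2603.17997.
\bibitem[Janssen(2000)]{Janssen2000} Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{Annals of Statistics} 28, 239--253.
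\bibitem[Koul et al.(2014)]{Koul2014} Koul, H. L., Song, W. and Liu, S. (2014). Model checking in Tobit regression via nonparametric smoothing. \emph{Journal of Multivariate Analysis} 125, 36--49.
\bibitem[Li et al.(2026)]{Li2026} Li, X., Song, X., Wang, X. and Zhang, F. (2026). A multiplier bootstrap score test for Tobit specification. arXiv:2610.28169.
\bibitem[Mirsky(1960)]{Mirsky1960} Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics} 11, 50--59.
\bibitem[Newey(1985)]{Newey1985} Newey, W. K. (1985). Maximum likelihood specification testing and conditional moment tests. \emph{Econometrica} 53, 1047--1070.
\bibitem[Ritov and Wellner(1988)]{RitovWellner1988} Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. \emph{Contemporary Mathematics} 80, 191--219.
\bibitem[Skeels and Vella(1999)]{Skeels1999} Skeels, C. L. and Vella, F. (1999). A Monte Carlo investigation of the sampling behavior of conditional moment tests in Tobit and Probit models. \emph{Journal of Econometrics} 92, 275--294.
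\bibitem[Stute and Zhu(2002)]{StuteZhu2002} Stute, W. and Zhu, L.-X. (2002). Model checks for generalized linear models. \emph{Scandinavian Journal of Statistics} 29, 535--545.
\bibitem[van der Vaart(1998)]{vdV1998} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\section*{Appendix A: Proofs}

The assumptions are as follows.
\begin{itemize}
\item[(A1)] The observations are independent and identically distributed. Under $P_{\bm\theta_0}$, $\sigma_0>0$ and $e\sim N(0,1)$ is independent of $\bm X=(1,\bm Z^\top)^\top$. The law of $\bm X$ does not depend on $n$.
\item[(A2)] $\E|\bm X|^2<\infty$ and $\E\bm X\bm X^\top$ is positive definite.
\end{itemize}

Densities $p_n$ are said to \emph{have score} $g$ if $\sqrt n(\sqrt{p_n}-\sqrt{p_{\bm\theta_0}})\to g\sqrt{p_{\bm\theta_0}}/2$ in $L^2$. We use two standard facts \citep[Lemma 25.14 and Section 25.5.2]{vdV1998}. First, the log likelihood ratio of the sample is then
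\[
n^{-1/2}\sum_{i=1}^ng(\bm W_i)-\|g\|^2/2+o_p(1).
\]
Second, if the law of a latent variable has a score, then the law of a function of that variable has as its score the conditional expectation of the latent score. Thus $P_{n,h}$ has score $\tilde h$, and the scores of $P_{\bm\theta_n}$ range over $\cN$.

\begin{lemma}\label{lem:R}
The map $Rh(t)=\sqrt{\phi(t)}\,\{h(-t)-\E[h(e)\mid e\le-t]\}$ is an isometry of $\cH$ onto $L^2(\R)$. For $g,h\in\cH$,
\[
\E[\tilde g\tilde h\mid\bm X]=\int_{-\infty}^{\eta}Rg(t)\,Rh(t)\,dt .
\]
\end{lemma}

\begin{proof}
If $T$ has a continuous distribution $F$, then $f\mapsto f(\cdot)-\E[f(T)\mid T>\cdot\,]$ is an isometry from the mean-zero elements of $L^2(F)$ onto $L^2(F)$ \citep{RitovWellner1988,EfronJohnstone1990}. Taking $T=-e$ gives the first claim.

Given $\eta=a$, we have $\tilde h=h_a(e)$, where $h_a=h$ on $(-a,\infty)$ and $h_a=\E[h(e)\mid e\le-a]$ elsewhere. For $t<a$, the functions $h_a$ and $h$ agree at $-t$ and have the same mean over $\{e\le -t\}$. For $t>a$, $h_a$ is constant on that set. Hence $Rh_a=Rh\cdot I_{(-\infty,a)}$ almost everywhere, and the isometry gives the second claim.
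\end{proof}

\begin{lemma}\label{lem:S}
The conditional covariance matrix of $(m,v)$ is $S(\eta)$ in \eqref{eq:S}. The matrix $S(t)$ is continuous and nondecreasing from $0$ to $\diag(1,2)$. The function $\ell$ is strictly increasing, and $t^2\ell(t)\to0$ as $t\to-\infty$. For all real $t$,
\[
\ell(t)>\Phi(t),\qquad \det S(t)>2\Phi(t)^2 .
\]
\end{lemma}

\begin{proof}
The images under $R$ of $e$ and $e^2-1$ form the vector $\bm\rho(t)=\sqrt{\phi(t)}\,(r(t),-1-tr(t))^\top$. Using $r'=r^2+tr-1$, differentiation of \eqref{eq:S} gives $S'=\bm\rho\bm\rho^\top$. Also $S(-\infty)=0$, so Lemma~\ref{lem:R} identifies the covariance. The other claims, except the last, follow directly.

Expanding the determinant and using $r(-t)=\{\phi(t)+t\Phi(t)\}/\Phi(t)$ yields
\begin{equation}\label{eq:det}
\det S(t)-2\Phi(t)^2=\phi(t)\Phi(t)r(t)\bigl[2-\{1/r(t)-t\}\,r(-t)\bigr].
\end{equation}
Let $J_i(t)=\int_t^\infty(x-t)^i\phi(x)\,dx$ and $q_i=J_i/J_{i-1}$. Integration by parts gives $J_{i+1}=iJ_{i-1}-tJ_i$ for $i\ge1$. Thus $q_1=r$, $q_2=1/r-t$ and $q_3=2/q_2-t$. The Cauchy--Schwarz inequality gives $0<q_1<q_2<q_3$, and the last inequality means that $q_2(t)<(\sqrt{t^2+8}-t)/2$. Therefore
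\[
q_2(t)q_1(-t)<q_2(t)q_2(-t)<2,
\]
so \eqref{eq:det} is positive.
\end{proof}

Let $\cA,\cB$ be closed subspaces of a separable Hilbert space such that $\Pi_\cA\Pi_\cB$ is Hilbert--Schmidt, and let $\cC$ be a finite-dimensional subspace. Write $\cA|\cC=(\cA+\cC)\ominus\cC$. The projection on this space differs from $\Pi_\cA$ by an operator of finite rank. We may therefore define
\[
\Delta(\cA,\cB\mid\cC)=\prod_j(1-c_j^2),
\]
where the $c_j$ are the singular values of $\Pi_{\cA|\cC}\Pi_{\cB|\cC}$. This quantity is symmetric in $\cA$ and $\cB$.

For a finite list $\bm f$, let $G(\bm f\mid\cB)$ be the Gram determinant of its residuals after projection on $\cB$. If $\bm f$ is linearly independent modulo $\cC$, then
\begin{equation}\label{eq:gram}
\Delta(\spn\bm f,\cB\mid\cC)=G(\bm f\mid\cB+\cC)/G(\bm f\mid\cC).
\end{equation}
Indeed, the ratio is unchanged by an invertible linear transformation of $\bm f$, and the identity is immediate when the residuals from $\cC$ are orthonormal. The next lemma is the usual chain rule for Gaussian mutual information.

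\begin{lemma}\label{lem:chain}
If $\cF\subset\cA$ is finite-dimensional, then
\[
\Delta(\cA,\cB\mid\cC)=\Delta(\cF,\cB\mid\cC)\,\Delta(\cA,\cB\mid\cC+\cF).
\]
\end{lemma}

\begin{proof}
Let $\bm f$ be a basis of $\cF$ modulo $\cC$. Let $\bm a$ be a finite list in $\cA$ that is independent modulo $\cC+\cF$. A Gram determinant is the product of successive squared distances, so
\[
G(\bm f,\bm a\mid\mathcal D)=G(\bm f\mid\mathcal D)\,G(\bm a\mid\mathcal D+\cF)
\]
for $\mathcal D=\cC$ and for $\mathcal D=\cB+\cC$. By \eqref{eq:gram}, the claim holds with $\spn(\bm f,\bm a)$ in place of $\cA$. Now enlarge $\bm a$ so that these spans, together with $\cC$, become dense in $\cA+\cC$. The compressions of a trace-class operator to such an increasing sequence converge in trace norm, so the determinants on both sides converge.
\end{proof}

\begin{lemma}\label{lem:null}
Let $\cG=\{g\in L^2(P_{\bm\theta_0}):\E[g\mid\bm X]=0,\ g\perp\cM\}$. Under (A1)--(A2), the scores of local null sequences form a dense subset of $\cG\oplus\cN$.
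\end{lemma}

\begin{proof}
Put $\bm\chi_{\bm\theta}=(1,m_{\bm\theta},v_{\bm\theta})^\top$, so that $\E_{\bm\theta}[|\bm\chi_{\bm\theta}|^2\mid\bm X]\le4$. The product of $\bm\chi_{\bm\theta}$ and the conditional density of $Y$ is continuous in $(\bm x,\bm\theta)$ as an element of $L^1$. A function $g$ lies in $\cG$ exactly when
\begin{equation}\label{eq:con}
\E[g\bm\chi_{\bm\theta_0}\mid\bm X]=(0,0,c_3(\bm X))^\top,
\end{equation}
where $c_3$ is unrestricted for $H_0^K$, has mean zero for $H_0^U$, and vanishes for $H_0^J$.

Consider a local null sequence with $g_n\to g$. Expanding $(1+n^{-1/2}g_n)^{1/2}$ shows that its score is $g$ plus the score of $P_{\bm\theta_n}$. The function $g_n$ satisfies \eqref{eq:con} at $\bm\theta_n$. Letting $n\to\infty$, with dominated convergence for $\E c_3$, gives $g\in\cG$.

\emph{Step 1 (a moment correction).} Let $\bm\tau=(1,Y,Y^2)^\top I(0<Y<1)$ and $A_{\bm\theta}(\bm X)=\E_{\bm\theta}[\bm\chi_{\bm\theta}\bm\tau^\top\mid\bm X]$. On $\{0<Y<1\}$, $\bm\chi_{\bm\theta}$ is an invertible linear transformation of $\bm\tau$. Hence $A_{\bm\theta}(\bm x)$ is invertible, and by continuity its inverse is bounded on compact sets. For a target $\bm c(\bm X)$, the function
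\begin{equation}\label{eq:corr}
g^{\bm\theta}=g-\bm\tau^\top A_{\bm\theta}^{-1}\{\E_{\bm\theta}[g\bm\chi_{\bm\theta}\mid\bm X]-\bm c(\bm X)\}
\end{equation}
satisfies $\E_{\bm\theta}[g^{\bm\theta}\bm\chi_{\bm\theta}\mid\bm X]=\bm c(\bm X)$.

\emph{Step 2 (a dense subspace).} Let $\cG_0$ consist of the bounded elements of $\cG$ that vanish when $|\bm X|$ is large. Given $g\in\cG$, set $g'=gI(|\bm X|\le C,\ |g|\le L)$. Apply \eqref{eq:corr} to $g'$ at $\bm\theta_0$, with target $(0,0,\E[g'v\mid\bm X])^\top$ for $H_0^K$ and target $\bm 0$ for $H_0^J$. The result lies in $\cG_0$. It converges in $L^2$ to $gI(|\bm X|\le C)$ as $L\to\infty$, and then to $g$ as $C\to\infty$. For $H_0^U$, both $\cG$ and $\cG_0$ are obtained from those of $H_0^K$ by intersecting with the kernel of the continuous functional $g\mapsto\E gv$. This preserves density.

\emph{Step 3 (exact null laws).} Let $g\in\cG_0$ and fix $\bm b$. Take $g_n=g^{\bm\theta_n}$ with target $\E[g\bm\chi_{\bm\theta_0}\mid\bm X]$. The $L^1$ continuity above is uniform on compact sets, so $g_n\to g$ uniformly. For large $n$, $Q_n$ is a probability law with the original $\bm X$-marginal, and
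\[
\E_{Q_n}[(m_{\bm\theta_n},v_{\bm\theta_n})\mid\bm X]=(0,n^{-1/2}c_3(\bm X)).
\]
Thus $Q_n$ satisfies the null, and every element of $\cG_0\oplus\cN$ occurs as a score.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $1>x_1>\dots>x_N>0$. There are positive $\nu_1,\dots,\nu_{N+1}$ with sum one, and $0=w_0<w_1<\dots<w_N$, with the following property. If $\pi_j=\nu_j+\dots+\nu_{N+1}$ and
\[
\mathcal Q_0(\bm a)=\sum_{i=1}^N\nu_iw_ia_i^2,\qquad \mathcal Q_1(\bm a)=\sum_{j=1}^N\frac{w_j-w_{j-1}}{\pi_j}\Bigl(\sum_{i=j}^N\nu_ia_i\Bigr)^2,
\]
then the eigenvalues of $\mathcal Q_1$ relative to $\mathcal Q_0$ are $x_1,\dots,x_N$.
\end{lemma}

\begin{proof}
There is a symmetric tridiagonal matrix $A$ with eigenvalues $1/x_j$ and negative entries next to the diagonal. To obtain it, represent multiplication by the variable in the orthonormal polynomials of the uniform law on $\{1/x_j\}$, taken with alternating signs. For large $c$ we have $A^{-1}=c^{-1}\sum_{i\ge0}(\mathrm{Id}-A/c)^i$, so all entries of $A^{-1}$ are positive.

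Let $\bm\xi$ be the first column of $A^{-1}$, and let $\Xi=\diag(\bm\xi)$. The tridiagonal matrix $\Xi A\Xi$ has row sums $(\xi_1,0,\dots,0)$. It is therefore the matrix of a form $\sum_{i=1}^N\gamma_i(y_i-y_{i-1})^2$, with $y_0=0$ and all $\gamma_i>0$. Its inverse is $U=(u_{\min(i,j)})$, where $u_i=\sum_{j\le i}1/\gamma_j$. Thus $A^{-1}=\Xi U\Xi$.

The matrix $U\Xi^2$ has positive entries and spectral radius $x_1<1$. Define
\[
\bm w=\nu_{N+1}(\mathrm{Id}-U\Xi^2)^{-1}\bm u,\qquad \nu_i=\xi_i^2w_i\quad(i\le N),
\]
with $\nu_{N+1}>0$ chosen to make the total mass one. The Neumann series shows that these numbers are positive. By construction, $w_i=\sum_{j\le N}u_{\min(i,j)}\nu_j+u_i\nu_{N+1}$. Hence, with $u_0=0$,
\[
w_i-w_{i-1}=(u_i-u_{i-1})\pi_i>0 .
\]
It follows that $\mathcal Q_1(\bm a)=\sum_{i,j}u_{\min(i,j)}\nu_i\nu_ja_ia_j$. In the variables $y_i=\nu_ia_i/\xi_i$ we have $\mathcal Q_0=\bm y^\top\bm y$ and $\mathcal Q_1=\bm y^\top A^{-1}\bm y$.
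\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:env}]
Let $Q_n$ be a local null sequence with score $g$, and put $\mu=\|\tilde h-g\|$. By the likelihood expansion and Le Cam's third lemma, the log likelihood ratio of $P_{n,h}^n$ to $Q_n^n$ converges under $Q_n^n$ to $N(-\mu^2/2,\mu^2)$. The Neyman--Pearson lemma bounds the upper limit of the power by $\Phi(\mu-z_\alpha)$.

Put $f=\Pi_\cM\tilde h-\Pi_\cN\tilde h$. Then
\[
\tilde h-f=(\tilde h-\Pi_\cM\tilde h)+\Pi_\cN\tilde h\in\cG\oplus\cN .
\]
By Lemma~\ref{lem:null}, $\mu$ can be made arbitrarily close to $\|f\|$, which proves the upper bound.

If $f\ne0$, reject when $n^{-1/2}\sum_if(\bm W_i)>z_\alpha\|f\|$. Since $f\perp\cG\oplus\cN$ and $\E f\tilde h=\|f\|^2$, Le Cam's third lemma shows that this test has local level $\alpha$ and attains the bound. If $f=0$, reject with probability $\alpha$. The second claim follows in the same way, with null scores in $\cN$ and $f=\tilde h-\Pi_\cN\tilde h$.
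\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:core}]
We prove the result for any real measurable function $\eta$ of $\bm X$, with observation $(\bm X,\max(e,-\eta))$. Write $\bm\rho=R\bm\psi$ and, in this proof only, $S=S_\psi$. By Lemma~\ref{lem:R}, $S(t)=\int_{-\infty}^t\bm\rho\bm\rho^\top$.

\emph{Step 1 (the kernel).} Since $\|\tilde h\|^2=\int\pi(Rh)^2$ and $\pi>0$ on $(-\infty,\eta^*)$, the map $\tilde h\mapsto\sqrt\pi\,Rh$ extends to an isometry of $\cT$ onto $L^2(-\infty,\eta^*)$. The map $\bm a^\top\bm s\mapsto S(\eta)^{1/2}\bm a$ is an isometry of $\cA$ onto $L^2(P_{\bm X};\R^k)$. Moreover,
\[
\Pi_\cA\tilde h=\bm s^\top S(\eta)^{-1}\int_{-\infty}^\eta\bm\rho(t)Rh(t)\,dt .
\]
In these coordinates, the restriction of $\Pi_\cA$ to $\cT$ has kernel
\[
K(\bm X,t)=\pi(t)^{-1/2}F(\bm X,t),\qquad F(\bm X,t)=S(\eta)^{-1/2}\bm\rho(t)I(t<\eta),
\]
with $K=0$ for $t\ge\eta^*$. We have $\int|F(\bm X,t)|^2dt=k$. For any $b<\eta^*$, monotonicity of $\pi$ and $S$ gives
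\begin{equation}\label{eq:HS}
\E\int_{-\infty}^b|K|^2dt\le\frac{k}{\pi(b)},\qquad
\E\int_b^\infty|K|^2dt\le\tr\bigl[S(b)^{-1}\{S(\eta^*)-S(b)\}\bigr].
\end{equation}
So the operator is Hilbert--Schmidt. The $k$-dimensional space $\cC=\spn(\bm s)$ lies in $\cA\cap\cT$, and therefore $\Pi_\cA\Pi_\cT=\Pi_\cC+\Pi_{\cA|\cC}\Pi_{\cT|\cC}$. Thus $c_1=\dots=c_k=1$, and the required product is $\Delta(\cA,\cT\mid\cC)$.

For $f=\bm a(\bm X)^\top\bm s\in\cA$, applying the adjoint kernel gives
\begin{equation}\label{eq:proj}
\begin{aligned}
\|\Pi_\cT f\|^2&=\int_{-\infty}^{\eta^*}\pi(t)\,\{\E[\bm a^\top\bm\rho(t)\mid\eta>t]\}^2\,dt,\\
\|f-\Pi_\cT f\|^2&=\int_{-\infty}^{\eta^*}\pi(t)\Var\{\bm a^\top\bm\rho(t)\mid\eta>t\}\,dt .
\end{aligned}
\end{equation}

\emph{Step 2 (finite support).} Suppose that $\eta$ takes the values $t_1<\dots<t_{N+1}$ with positive probabilities $\nu_i$. Write $S_i=S(t_i)$ and $\pi_i=\sum_{j\ge i}\nu_j$. The kernel depends on $\bm X$ only through $\eta$, so we may restrict $\cA$ to coefficients with $\bm a=\bm a_i$ on $\{\eta=t_i\}$. A basis modulo $\cC$ is the list $\bm f$ of components of $I(\eta=t_i)\bm s$, $i\le N$. This amounts to setting $\bm a_{N+1}=\bm 0$.

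For a variable $\xi$ equal to $\xi_i$ on $\{\eta=t_i\}$, the analysis-of-variance identity reads
\[
\pi_i\Var(\xi\mid\eta\ge t_i)=\pi_{i+1}\Var(\xi\mid\eta>t_i)+\frac{\nu_i\pi_{i+1}}{\pi_i}\{\xi_i-\E[\xi\mid\eta>t_i]\}^2 .
\]
Iterate it inside \eqref{eq:proj}, with $\xi=\bm a^\top\bm\rho(t)$. The $i$th square appears exactly when $t<t_i$, so
\[
\|f-\Pi_\cT f\|^2=\sum_{i=1}^N\frac{\nu_i\pi_{i+1}}{\pi_i}\,\bm b_i^\top S_i\bm b_i,\qquad \bm b_i=\bm a_i-\E[\bm a\mid\eta>t_i].
\]
The map $(\bm a_i)_{i\le N}\mapsto(\bm b_i)_{i\le N}$ is triangular with unit diagonal. Also, $\prod_{i\le N}\pi_{i+1}/\pi_i=\nu_{N+1}$. Hence
\begin{equation}\label{eq:tele}
G(\bm f\mid\cT)=\nu_{N+1}^k\prod_{i=1}^N\det(\nu_iS_i).
\end{equation}

The list $(\bm f,\bm s)$ is obtained from the mutually orthogonal blocks $I(\eta=t_i)\bm s$, $i\le N+1$, by a map of determinant one. The Gram determinant of $\bm s$ is $\det\E S(\eta)$. Therefore
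\[
G(\bm f\mid\cC)=\frac{\prod_{i=1}^{N+1}\det(\nu_iS_i)}{\det\E S(\eta)} .
\]
Dividing \eqref{eq:tele} by this expression and using \eqref{eq:gram} gives $\Delta(\cA,\cT\mid\cC)=\det\E S(\eta)/\det S_{N+1}$.

\emph{Step 3 (general index).} Let $\eta_n=\max\{-n,\min(n,2^{-n}\lfloor2^n\eta\rfloor)\}$. Denote the corresponding objects by $K_n$, $F_n$, $\pi^{(n)}$ and $\eta_n^*$. Then $\eta_n\to\eta$ and, for large $n$, $\eta_n\le\eta^*$ almost surely. Consequently $\eta_n^*\to\eta^*$.

We have $F_n\to F$ almost everywhere, and all these functions have squared norm $k$. Hence $F_n\to F$ in $L^2(P_{\bm X}\otimes dt)$. Let $b<\eta^*$ be a continuity point of $\pi$. On $(-\infty,b]$, the functions $(\pi^{(n)})^{-1/2}$ are eventually uniformly bounded and converge almost everywhere to $\pi^{-1/2}$. Thus $K_n\to K$ in $L^2$ on $\{t\le b\}$. On $\{t>b\}$, the second bound in \eqref{eq:HS} holds for both $K_n$ and $K$, and it tends to zero as $b\uparrow\eta^*$. It follows that $K_n\to K$ in Hilbert--Schmidt norm.

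The $\ell^2$ distance between two sequences of singular values is at most the Hilbert--Schmidt distance between the operators. This is the inequality of \citet{Mirsky1960}, extended from matrices by finite-rank approximation. Hence the squared singular values converge in $\ell^1$. For numbers in $[0,1]$,
\[
\Bigl|\prod_j(1-x_j)-\prod_j(1-y_j)\Bigr|\le\sum_j|x_j-y_j|,
\]
so the products converge. Since $S$ is bounded and continuous on $(-\infty,\infty]$, the determinant ratios of Step 2 converge as well.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The vectors $\tilde h-\Pi_\cN\tilde h$ form a dense subspace of the infinite-dimensional space $\cT|\cN$. At such a vector, the Rayleigh quotient of $\Pi_{\cT|\cN}\Pi_{\cM|\cN}\Pi_{\cT|\cN}$ is $\Eff(h)$. By Lemma~\ref{lem:S} and Theorem~\ref{thm:core}, this operator is of trace class. The max--min principle identifies its eigenvalues with the $\eps_j$. Hence the $\eps_j$ are summable and
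\[
\prod_j(1-\eps_j)=\Delta(\cM,\cT\mid\cN).
\]

Put $\cC_1=\spn(m)$, $\cC_2=\spn(m,v)$ and $\cF=\spn(\bm Zm)\subset\cA_1$. By (A2) and the positive definiteness of $S$, the entries of $(\bm Xm,v)$ are linearly independent. By \eqref{eq:gram}, $\Lambda=\Delta(\cF,\cT\mid\cC_1)$ for known scale and $\Lambda=\Delta(\cF,\cT\mid\cC_2)$ for unknown scale. Theorem~\ref{thm:core} gives
\[
\Delta(\cA_1,\cT\mid\cC_1)=\Gamma_K,\qquad\Delta(\cA_2,\cT\mid\cC_2)=\Gamma_J .
\]
Applying Lemma~\ref{lem:chain} with this $\cF$ proves \eqref{eq:main} for $H_0^K$ and $H_0^J$.

For $H_0^U$ we have $\cM=\cA_1+\cN$, so the same lemma gives $\Lambda\prod_j(1-\eps_j)=\Delta(\cA_1,\cT\mid\cC_2)$. Apply the lemma once more, in the second argument, with $\spn(v)\subset\cT$. This yields $\Gamma_K=\omega\,\Delta(\cA_1,\cT\mid\cC_2)$, where
\[
\omega=\frac{\|v-\Pi_{\cA_1}v\|^2}{\|v-\Pi_{\cC_1}v\|^2}
=\frac{\E[\det S(\eta)/\ell(\eta)]}{\det\E S(\eta)/\E\ell(\eta)}\in(0,1].
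\]
Thus $\Delta(\cA_1,\cT\mid\cC_2)=\Gamma_K/\omega=\Gamma_U\ge\Gamma_K$.

Finally, Lemma~\ref{lem:S} gives $\Gamma_K\ge\E\ell(\eta)>\E\Phi(\eta)=1-\kappa$. The function $\sqrt{\det}$ is concave on positive definite $2\times2$ matrices, and $\det S(\eta^*)\le2$. Therefore
\[
\Gamma_J\ge\tfrac12\bigl\{\E\sqrt{\det S(\eta)}\bigr\}^2>\{\E\Phi(\eta)\}^2=(1-\kappa)^2 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:bounds}]
By \eqref{eq:main}, $\Lambda>0$ and $\prod_i(1-\eps_i)=\Gamma/\Lambda\ge\Gamma$. The remaining claims follow from $(1-\eps_j)^j\ge\prod_i(1-\eps_i)$, from $x\le-\log(1-x)$, and from $\Eff(h)\le\eps_1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}]
\emph{Step 1 (reduction).} Put $y_j=-\log(1-x_j)$ and $B=-\log(1-\kappa)$, so that $\sum_jy_j\le B$. Replace $y_j$ by $(1-1/N)y_j+\gamma_N(2N-j)$ for $j\le N$, and by zero for $j>N$. Choose $\gamma_N$ to make the sum equal to $B$. Then $0<\gamma_N\le B/N^2$, and no term changes by more than $3B/N$. It therefore suffices to treat sequences with
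\[
x_1>\dots>x_N>0=x_{N+1},\qquad \prod_{j\le N}(1-x_j)=1-\kappa .
\]

\emph{Step 2 (the design).} Take $\nu_i$ and $w_i$ from Lemma~\ref{lem:inv}. For small $\delta>0$, define $t_i$ by $\ell(t_i)=\delta w_i$ for $i\le N$. Then $t_i\to-\infty$ as $\delta\to0$.

First consider the index with masses $\nu_i$ at $t_i$ and mass $\nu_{N+1}$ at zero. For $f=\sum_{i\le N}a_iI(\eta=t_i)m$, we have $\|f\|^2=\delta\mathcal Q_0(\bm a)$, and \eqref{eq:proj} gives $\|\Pi_\cT f\|^2=\delta\mathcal Q_1(\bm a)$. By \eqref{eq:tele} with $k=1$,
\[
\nu_{N+1}=\det(\mathcal Q_0-\mathcal Q_1)/\det\mathcal Q_0=\prod_{j\le N}(1-x_j)=1-\kappa .
\]

We now construct the simple design. Choose $\zeta=\zeta(\delta)\downarrow0$ so fast that the intervals $B_i=[t_i,t_i+\zeta]$ are disjoint and $S(t_i+\zeta)\le(1+\delta)S(t_i)$ for $i\le N$. Let $\eta=Z$ be uniform on $B_i$ with probability $c\nu_i$, and uniform on $[1/\delta,2/\delta]$ with probability $1-c\kappa$. The censoring probability is affine in $c$, and its coefficients converge to those of $c\mapsto c\kappa$. We can thus choose $c=c(\delta)\to1$ so that it equals $\kappa$.

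\emph{Step 3 (parameter estimation is negligible).} By Lemma~\ref{lem:S}, the restrictions of $m$, $\delta\eta m$ and $v$ to $\{\eta<0\}$ tend to zero in norm. The Gram matrix of these three variables converges to the positive definite matrix
\[
(1-\kappa)\begin{pmatrix}1&3/2&0\\3/2&7/3&0\\0&0&2\end{pmatrix}.
\]
Hence $\|gI(\eta<0)\|=o(1)\|g\|$ uniformly over $g\in\cN$, for all three hypotheses. By duality,
\begin{equation}\label{eq:small}
\|\Pi_\cN f\|=o(1)\|f\|\quad\text{uniformly over $f$ supported on $\{\eta<0\}$.}
\end{equation}

\emph{Step 4 (the efficiencies).} Let $a(\eta)=\sum_{i\le N}a_iI(\eta\in B_i)$ and $f=a(\eta)m$. Then $\|f\|^2/\delta\to\mathcal Q_0(\bm a)$. Substituting $y=\ell(t)/\delta$ in \eqref{eq:proj} and using bounded convergence,
\[
\frac{\|\Pi_\cT f\|^2}{\delta}=\int_0^{2w_N}\frac{\{\E[a(\eta)I(\ell(\eta)>\delta y)]\}^2}{\mathbb P(\ell(\eta)>\delta y)}\,dy\to\mathcal Q_1(\bm a).
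\]
The nonzero $\eps_j$ are also the nonzero eigenvalues of $\Pi_{\cM|\cN}\Pi_{\cT|\cN}\Pi_{\cM|\cN}$. By \eqref{eq:small}, the Rayleigh quotient of this operator at $f-\Pi_\cN f$ is
\begin{equation}\label{eq:ray}
1-\frac{\|f-\Pi_{\cT+\cN}f\|^2}{\|f-\Pi_\cN f\|^2}\ge\frac{\|\Pi_\cT f\|^2}{\|f\|^2}-o(1),
\end{equation}
uniformly in $f\ne0$. The max--min principle and Lemma~\ref{lem:inv} give $\liminf\eps_j\ge x_j$ for $j\le N$. For $H_0^K$ and $H_0^U$, Corollary~\ref{cor:bounds} also gives
\[
\sum_{j\ge1}-\log(1-\eps_j)<B=\sum_{j\le N}-\log(1-x_j).
\]
Together these force $\eps_j\to x_j$ for $j\le N$ and $\eps_{N+1}\to0$. This proves (i).

For (ii), use the design with $N=1$ and $x_1=\kappa$. Let $f=I(\eta\in B_1)(a_1m+a_2v)\in\cA_2$. We have $\pi=1$ on $(-\infty,t_1)$, so \eqref{eq:proj} gives
\[
\|\Pi_\cT f\|^2\ge(c\kappa)^2\bm a^\top S(t_1)\bm a,\qquad\text{while}\qquad \|f\|^2\le c\kappa(1+\delta)\,\bm a^\top S(t_1)\bm a .
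\]
Inequality \eqref{eq:ray} applies on this two-dimensional space, so $\liminf\eps_2\ge\kappa$. Hence $\limsup\prod_j(1-\eps_j)\le(1-\kappa)^2$, and Corollary~\ref{cor:bounds} supplies the reverse inequality.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:est}]
Theorem~\ref{thm:main}, applied to $H_0^K$ or $H_0^U$, gives $\Lambda\ge\Gamma>1-\kappa$. The eigenvalues of $I_{ML}^{-1}I_{SP}$ lie in $(0,1]$ and have product $\Lambda$, so each exceeds $1-\kappa$.

For sharpness, let $\eta=Z$ take the two values $\pm T$, with probabilities chosen to give censoring probability $\kappa$. Every function of $\bm X$ is then linear, so $\cM=\cN$ for both hypotheses. Thus all $\eps_j$ vanish and $\Lambda=\Gamma$. As $T\to\infty$, we have $\mathbb P(\eta=T)\to1-\kappa$, $S(T)\to\diag(1,2)$ and $S(-T)\to0$. Since $0\le\det S/\ell\le S_{22}$, both $\Gamma_K$ and $\Gamma_U$ tend to $1-\kappa$.
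\end{proof}

\end{document}
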